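# How many latent sources does it take to hide a causal graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the nonparametric identifiability theorem of Jiang and Aragam (2023) extends when its hypothesis of no imaginary subsets is removed. The answer depends on the number of latent source nodes. With at most two sources the hypothesis is unnecessary: every maximal measurement model is identified by unknown single-node interventions, up to isolated edge reversals. With three sources and $m$ further latents, $2^{\lfloor m^2/4\rfloor}$ different causal orders can produce identical interventional distributions, and this exponent is asymptotically optimal. We also find two further thresholds up to additive constants. Confusing a causal chain of $m$ latents with $m$ latents none of which causes another takes $\log_2\log_2 m+\frac12\log_2\log_2\log_2 m+O(1)$ sources. Making every causal order fit the same data takes $\log_2 m+O(1)$ sources. The examples hold under full faithfulness, with Gaussian observations and known intervention targets.

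## 1 Introduction

Interventions can reveal causal relations among variables that are never measured. Jiang and Aragam (2023), henceforth JA, proved this with no restriction on the form of the mechanisms. They observe a measurement model under one unknown hard intervention per latent variable and record which pairs of measurements are dependent. From this they recover the graph, up to the direction of certain *isolated* edges, provided there are no *imaginary subsets*. Roughly, these are groups of measurements that remain pairwise dependent under every intervention although they have no common parent.

JA show that a single latent source rules out imaginary subsets, and that pure children make them harmless. They ask for better sufficient conditions. Their one example of two indistinguishable maximal models has no latent edges in either model, so it does not show whether imaginary subsets can conceal a causal relation. We therefore ask:

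> *If imaginary subsets are allowed, how much of the latent causal graph do the interventional distributions determine?*

Figure 1 shows the phenomenon behind our lower bounds. An edge between two latents is exchanged for an edge into a measurement, and the data do not change.

| Latent | Children in both models | Only in $G$ | Only in $G'$ |
|---|---|---|---|
| $r$ | $h_1,h_2,c,y_1,y_2$ | | |
| $s_1$ | $w_1,x_1,x_2$ | | |
| $s_2$ | $w_2,y_1,x_2$ | | |
| $h_1$ | $c,x_1,y_2$ | $h_2$ | |
| $h_2$ | $c,x_2$ | | $y_1$ |

**Figure 1.** Two maximal models with sources $r,s_1,s_2$. In both, intervening on $h_i$ makes $x_i$ and $y_i$ independent and preserves every other pairwise dependence between measurements. Only in $G$ does $h_1$ cause $h_2$.

### 1.1 Contributions

1. We prove identifiability for all maximal models with at most two sources (Theorem 3.4). Such models can have exponentially many imaginary subsets and can violate the pure child condition.
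2. We show that three sources can hide $\lfloor m^2/4\rfloor$ independent bits of the causal order (Theorem 3.5). To leading order, this is as many bits as it takes to describe an arbitrary partial order.
3. We determine, up to additive constants, how many sources are needed to hide an entire chain, and how many to make all orders indistinguishable (Theorem 3.6).
4. We show that models with the same dependency graphs always admit faithful mechanisms with the same observed distributions (Theorem 3.3). Our lower bounds therefore apply to every method, including those that go beyond independence tests.

### 1.2 Related work

**Measurement models.** The closest work is JA. Our positive result extends the identifiability given by their Theorems 3.4 and 4.4 from one source to two. The example in their Appendix D.3 confuses three independent latents with four, so it already shows that the *number* of latents need not be identified at three sources. Our examples keep the number of latents fixed and change their causal order. Their Theorem 5.3 shows that conditional independences cannot orient isolated edges. Theorem 3.3 extends this to all features of the observed distributions.

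**Dependency graphs.** Describing marginal dependence by one clique per source is standard (Textor et al., 2015; Markham and Grosse-Wentrup, 2020; Markham et al., 2022). So is recovering a clique from a vertex that belongs to it alone; see also Kim and Zhou (2026). We use both ideas. These works concern a single observational distribution.

**Latent interventions and lower bounds.** Stronger identification is possible with linear mixing (Squires et al., 2023; Lee et al., 2026), invertible nonlinear mixing (von Kügelgen et al., 2023), or discrete latents with generic parameters (Zhang et al., 2026). We assume none of these. For fully observed models, Emadi (2026) uses a root above a bipartite graph to hide quadratically many bits from observational data. Our three-source example has a similar latent graph. In Emadi's family, single-node interventions reveal the hidden edges, whereas in ours they do not.

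## 2 Preliminaries

**Measurement models.** A *measurement model* is a DAG $G$ on $X\cup H$ in which the observed nodes $X\neq\emptyset$ have no children. We write $\mathrm{ch}_X(h)$ for the observed children of a latent $h$. A latent is a *source* if it has no parent, and *inner* otherwise. Throughout, $k$ counts sources and $m$ counts inner latents.

Every node is its own ancestor and descendant. The *causal order* is the proper ancestor relation on the inner latents. Primes on sets refer to a second model $G'$.

**Interventions.** Let $\mathcal I=\{\emptyset\}\cup\{\{h\}:h\in H\}$. A hard intervention on $I$ replaces the mechanisms at $I$ by ones that ignore their parents. Its graph $G^I$ is $G$ without the edges into $I$, and its distribution is $P^I$. We abbreviate the superscript $\{h\}$ to $h$.

**Dependency graphs.** The graph $U^I$ on $X$ joins two nodes when they have a common ancestor in $G^I$. We regard each vertex as adjacent to itself. Let $R^I(\rho)$ be the set of observed descendants of $\rho$ in $G^I$. Then $U^I$ is the union of the cliques $R^I(\rho)$ over the sources $\rho$ of $G^I$. We put $D_h=R^h(h)=R^\emptyset(h)$.

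**Isolated edges.** A latent edge $a\to h$ is *isolated* if $a$ is a source and is the only parent of $h$. Two models are *isolated equivalent* if they differ by a sequence of reversals of such edges and a renaming of latents.

## 3 Main results

### 3.1 Assumptions

We use the assumptions of JA. The data are the set $\{P_X^I\}_{I\in\mathcal I}$, and for every $I\in\mathcal I$:

- **(A1)** $P^I$ is Markov to $G^I$.
- **(A2)** Distinct observed nodes that are adjacent in $U^I$ are dependent under $P^I$.
- **(A3)** If latents $g,h$ have no common ancestor in $G^I$, then some $x\in\mathrm{ch}_X(g)$ and $y\in\mathrm{ch}_X(h)$ are non-adjacent in $U^I$.

By (A1) and (A2), the data determine the set $\{U^I\}_{I\in\mathcal I}$.

### 3.2 Equivalent and maximal models

**Definition 3.1.** A model is *admissible* if it satisfies (A3) and every observed node has a parent. Two models on the same $X$ are *equivalent* if they have the same set $\{U^I\}_{I\in\mathcal I}$. An admissible model is *maximal* if no equivalent admissible model is obtained by adding edges to it.

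This is JA's notion of maximality. They phrase it through all $d$-separations on $X$, which carry the same information as $U^I$ (Markham and Grosse-Wentrup, 2020, Proposition 6).

**Lemma 3.2.** *Let $G$ be admissible.*

*(a) If $\rho$ is a source of $G^I$ and the latent $g$ is not a descendant of $\rho$ in $G^I$, then some $x\in\mathrm{ch}_X(\rho)$ and $y\in\mathrm{ch}_X(g)$ are non-adjacent in $U^I$.*

*(b) The graphs $U^\emptyset$ and $U^h$, for $h$ inner, are pairwise distinct, and $U^\emptyset$ contains the others.*

*(c) Any equivalent admissible model obtained by adding edges to $G$ has the same $U^I$ for each $I$ and the same ancestor relation on $H$. In particular, $G$ extends to a maximal model with these properties.*

By (b), equivalent admissible models have the same number of inner latents. **We always name these latents so that $U^h=U'^h$.** It then makes sense to compare their causal orders.

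The next theorem shows that equivalence is exactly indistinguishability under (A1)–(A3). Write $\mathrm{Adj}(U)$ for the adjacency matrix of $U$ with zero diagonal.

**Theorem 3.3.** *For every measurement model $G$ and all sufficiently small $\varepsilon>0$, there is a structural causal model on $G$, with one hard intervention per latent, such that for every $I\in\mathcal I$*

$$P_X^I=\mathcal N\big(0,\ \mathrm{Id}+\varepsilon\,\mathrm{Adj}(U^I)\big),$$

*and $P^I$ is Markov and faithful to $G^I$ on all of $X\cup H$.*

One $\varepsilon$ serves any finite family of equivalent models, so all its members generate the same data. Revealing which distribution belongs to which inner latent does not distinguish them. Lemma 3.2 and Theorem 3.3 are proved in Appendix A.

### 3.3 Thresholds in the number of sources

**Theorem 3.4 (Two sources).** *Let $G$ be a maximal model with at most two sources. Every maximal model equivalent to $G$ is isolated equivalent to $G$.*

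No bound is placed on the number of sources or latents in the competing model.

**Theorem 3.5 (Three sources).** *For every $m\ge2$ there are $2^{\lfloor m^2/4\rfloor}$ pairwise equivalent maximal models, each with three sources, $m$ inner latents and $2m+3$ observed nodes. Their causal orders are distinct, and no two are isolated equivalent.*

There are $2^{m^2/4+O(m)}$ partial orders on $m$ labelled points (Kleitman and Rothschild, 1975). Hence no number of sources can improve the leading term of the exponent.

More sources do allow more drastic changes of order. For $m\ge2$, consider families of pairwise equivalent maximal models, each with $m$ inner latents and at most $k$ sources.

- Let $\kappa_{\rm all}(m)$ be the least $k$ for which one family contains every partial order on the inner latents.
- Let $\kappa_{\rm chain}(m)$ be the least $k$ for which one family contains both a total order (a chain) and the empty order (an antichain).

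**Theorem 3.6.**

*(a) $\log_2m-2<\kappa_{\rm all}(m)\le\lceil\log_2m\rceil+5$.*

*(b) $\kappa_{\rm chain}(m)=\log_2\log_2m+\frac12\log_2\log_2\log_2m+O(1)$ as $m\to\infty$.*

*Remark 3.1.* As in JA, identifiability means identifiability for every distribution satisfying the assumptions. The mechanisms in Theorem 3.3 are specially chosen and use vector-valued latents. Their interventions preserve each one-dimensional observed marginal. We claim no lower bound for generic mechanisms, or under assumptions that force interventions to change specified distributions, in the spirit of Squires et al. (2020).

Sections 4–6 give the main steps for Theorems 3.4–3.6. The remaining proofs are in Appendices B–D.

## 4 Identifiability with two sources

With imaginary subsets present, a clique that persists under all interventions need not have a common parent. Instead of deciding which cliques do, we show that any two explanations of the data can be merged.

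**Proposition 4.1.** *Let $G,G'$ be equivalent admissible models, where $G$ has at most two sources. Then $G'$ has the same number of sources. Moreover, some $\widetilde G$ on the vertex set of $G'$ is isolated equivalent to $G$ and has the property that $\widetilde G\cup G'$ is admissible and equivalent to $G'$.*

*Proof of Theorem 3.4.* Let $G'$ be maximal and equivalent to $G$. Maximality gives $\widetilde G\subseteq G'$, so $G$ has at most as many edges as $G'$. Exchanging the two models gives the opposite inequality. Hence $\widetilde G=G'$. ∎

Two sources are special because each interventional dependency graph is then a union of at most three cliques, and such a cover is almost unique. Call $(C_1,C_2,C_3)$ a *triple* for a graph $U$ if these cliques cover all vertices and edges of $U$ and no union of two of them is a clique. Call $C_i$ *exposed* if it has a vertex in neither of the other two.

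**Lemma 4.2.** *Let $(C_1,C_2,C_3)$ be a triple for $U$.*

*(a) At least two members are exposed. The exposed members are exactly the vertex neighbourhoods that are cliques, and they are maximal cliques.*

*(b) If $C_3$ is not exposed, then every vertex of $C_1\cap C_2$ is adjacent to all vertices, the set $C_3\setminus(C_1\cap C_2)$ is determined by $U$, and $C_3\cup(C_1\cap C_2)$ is the only maximal clique containing $C_3$.*

Two ambiguities remain: which clique belongs to the intervened latent, and which vertices of $C_1\cap C_2$ belong to $C_3$. Appendix B shows that isolated edge reversals account for the first, and that the second cannot change which latents reach which.

## 5 Hiding the causal order with three sources

We now generalize Figure 1. Let $\prec$ be a strict partial order on $[m]$. The observed set is the disjoint union of

$$Y=\{c,x_1,\dots,x_m,y_1,\dots,y_m\}$$

and a set $W$. Let $\mathcal K$ be a family of subsets of $(Y\setminus\{c\})\cup W$ such that:

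- **(K1)** No member contains both $x_i$ and $y_i$, for any $i$. Some member contains all the $x_i$. Whenever $j\prec i$, some member contains $x_i$ and $y_j$.
- **(K2)** The members cover $W$, and each meets $W$. For distinct $K,K'\in\mathcal K$, there are $w\in K\cap W$ and $w'\in K'\cap W$ that lie in no common member.

The model $G(\prec,\mathcal K)$ has sources $r$ and $s_K$ for $K\in\mathcal K$, and inner latents $h_1,\dots,h_m$.

| Latent | Latent children | Observed children |
|---|---|---|
| $r$ | all $h_i$ | $c$ and all $y_i$ |
| $h_i$ | $h_j$ with $i\prec j$ | $c$, $x_i$, and $y_j$ with $j\not\preceq i$ |
| $s_K$ | none | the elements of $K$ |

**Lemma 5.1.** *The model $G(\prec,\mathcal K)$ is admissible. For every $I\subseteq H$, the graph $U^I$ is the union of the cliques $Y$ and $K\in\mathcal K$, with the edges $x_iy_i$ removed for $h_i\in I$. If each $K$ contains an element of $W$ that lies in no other member, the model is maximal.*

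*Proof of Theorem 3.5.* Let $L=\{1,\dots,\lfloor m/2\rfloor\}$ and $W=\{w_1,w_2\}$. Let $\mathcal K$ consist of

$$\{w_1,x_1,\dots,x_m\}\qquad\text{and}\qquad\{w_2\}\cup\{y_j:j\in L\}\cup\{x_i:i\notin L\}.$$

Each of the $2^{\lfloor m^2/4\rfloor}$ subsets of $L\times([m]\setminus L)$ is a strict partial order for which (K1) and (K2) hold. By Lemma 5.1, the resulting models are maximal and equivalent.

The only common parent of $c$ and $x_i$ is $h_i$, and the observed children of the $h_i$ determine $\prec$. Isolated reversals preserve the family of observed child sets, so no two of these models are isolated equivalent. ∎

If the model is drawn uniformly from this family and realized by Theorem 3.3, the data are independent of the draw. Every estimator is then wrong, in expectation, about half of the $\lfloor m^2/4\rfloor$ undetermined latent edges, at any sample size.

*Remark 5.1.* Lemma 5.1 covers every $I\subseteq H$. Thus multi-node interventions also give identical dependency graphs throughout this family.

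**Example 1.** Take the empty order and $\mathcal K=\{\{w,x_1,\dots,x_m\}\}$. This is a maximal model with two sources in which no $h_i$ has a pure child. For $J\subseteq[m]$ with $|J|\ge2$, the set

$$\{c\}\cup\{x_i:i\in J\}\cup\{y_i:i\notin J\}$$

is a clique in every $U^I$, is inclusion-maximal with this property, and has no common parent. In JA's terminology, these are $2^m-m-1$ non-replaceable imaginary subsets. The model is nevertheless identifiable, by Theorem 3.4.

## 6 The cost of stronger ambiguity

### 6.1 Every causal order

To hide an arbitrary order, we let $\mathcal K$ depend on $\prec$ while keeping the dependency graphs fixed. Binary labels along a linear extension achieve this with logarithmically many sets.

**Proposition 6.1.** $\kappa_{\rm all}(m)\le\lceil\log_2m\rceil+5$.

For the converse, two orders suffice. One is a sequence of layers of size two, and the other runs in the opposite direction.

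**Proposition 6.2.** *Let $G,G'$ be equivalent admissible models with distinct inner latents $g_1,g_1^*,\dots,g_t,g_t^*$. Suppose that in $G$ the latents $g_i,g_i^*$ are incomparable and both precede $g_j,g_j^*$ whenever $i<j$. Suppose that in $G'$ the latent $g_j$ precedes $g_i$ whenever $i<j$. If $G'$ has at most $k$ sources, then $t\le2(2^k-1)$.*

Taking $t=\lfloor m/2\rfloor$ gives $m<2^{k+2}$. Together, the two propositions prove Theorem 3.6(a).

### 6.2 A chain and an antichain

Let $M(\ell)$ be the Dedekind number, which counts the downward closed families of subsets of $[\ell]$, including the empty family. It also counts the upward closed families.

**Proposition 6.3.** *If $k\ge2$ and $m<M(k-2)$, then $\kappa_{\rm chain}(m)\le k$.*

**Proposition 6.4.** *Let $G,G'$ be equivalent admissible models with at most $k$ sources each. A set of inner latents that is a chain in $G$ and an antichain in $G'$ has at most $kM(k)^2$ elements.*

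For instance, $M(6)=7{,}828{,}354$, so eight sources can conceal a causal chain of more than seven million latents.

*Proof of Theorem 3.6(b).* Let $k=\kappa_{\rm chain}(m)$. For large $m$, the propositions give $M(k-3)\le m\le kM(k)^2$. Kleitman (1969) proved that $\log_2M(\ell)\sim\binom{\ell}{\lfloor\ell/2\rfloor}$. Hence

$$\log_2\log_2m=k-\tfrac12\log_2k+O(1).$$

Solving for $k$ gives the claim. ∎

## 7 Conclusion

Under the assumptions of Jiang and Aragam, imaginary subsets do not obstruct identification when there are at most two latent sources. With three sources they can hide, to leading order, as much information as a causal order contains. With logarithmically many they can hide the order completely. A general identifiability theorem beyond two sources therefore needs a further assumption, and faithfulness, Gaussian observations and known targets are insufficient even in combination.

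## References

- S. M. Emadi (2026). The causal description gap: Information-theoretic separations across Pearl's hierarchy. arXiv:2605.02177.
- Y. Jiang and B. Aragam (2023). Learning nonparametric latent causal graphs with unknown interventions. *NeurIPS*. arXiv:2306.02899.
- D. S. Kim and Q. Zhou (2026). Identification of nonlinear and dependent latent factor structure through clique search. arXiv:2609.32926.
- D. Kleitman (1969). On Dedekind's problem: The number of monotone Boolean functions. *Proc. Amer. Math. Soc.* 21, 677–682.
- D. Kleitman and B. Rothschild (1975). Asymptotic enumeration of partial orders on a finite set. *Trans. Amer. Math. Soc.* 205, 205–220.
- I. Lee, T. Jin and B. Aragam (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
- A. Markham, D. Deligeorgaki, P. Misra and L. Solus (2022). A transformational characterization of unconditionally equivalent Bayesian networks. arXiv:2203.00521.
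- A. Markham and M. Grosse-Wentrup (2020). Measurement dependence inducing latent causal models. *UAI*. arXiv:1910.08778.
- C. Squires, A. Seigal, S. Bhate and C. Uhler (2023). Linear causal disentanglement via interventions. *ICML*. arXiv:2211.16467.
- C. Squires, Y. Wang and C. Uhler (2020). Permutation-based causal structure learning with unknown intervention targets. *UAI*.
- S. Sullivant, K. Talaska and J. Draisma (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* 38, 1665–1685.
- J. Textor, A. Idelberger and M. Liśkiewicz (2015). Learning from pairwise marginal independencies. *UAI*. arXiv:1508.00280.
- J. von Kügelgen et al. (2023). Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS*. arXiv:2306.00542.
- W. Zhang, Y. Wang and Y. Gu (2026). Discrete causal representation learning. arXiv:2603.25017.

## A Proofs for Section 3

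### A.1 Proof of Lemma 3.2

(a) The only ancestor of $\rho$ in $G^I$ is $\rho$ itself, so (A3) applies.

(b) Deleting edges creates no common ancestors, so $U^h\subseteq U^\emptyset$. Let $p$ be a parent of $h$. By (a), some $x\in\mathrm{ch}_X(h)$ and $y\in\mathrm{ch}_X(p)$ are non-adjacent in $U^h$. Under every other target the edge $p\to h$ survives, so they are adjacent.

(c) Let $G'\supseteq G$ be such a model. Every inner latent of $G$ is inner in $G'$, and by (b) there are no others. Also by (b), $U'^\emptyset=U^\emptyset$, and the graphs $U'^h$ are a permutation of the graphs $U^h$. Since $U^h\subseteq U'^h$, summing their numbers of edges gives $U^h=U'^h$ for every $h$.

If $g$ is not a descendant of $h$ in $G$, part (a) gives children of $h$ and $g$ that are non-adjacent in $U^h=U'^h$. So $g$ is not a descendant of $h$ in $G'$ either. Finally, an extension with the largest number of edges is maximal. ∎

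### A.2 Proof of Theorem 3.3

We use the familiar expression of a covariance as a sum over treks (see Sullivant et al., 2010). The additional step is to let descendants detect the intervention from their parents' values and compensate for the treks it destroys.

**Treks.** A *trek* between distinct nodes $u,v\in X\cup H$ is a pair of directed paths from a common *top* to $u$ and to $v$, sharing only the top. One path may have length zero. Its *carriers* are its nodes that have an outgoing edge in the trek. All carriers are latent.

Let $n^I_{uv}$ count the $u$–$v$ treks of $G$ that survive in $G^I$. If neither endpoint is a descendant of $h$, then $n^h_{uv}=n^\emptyset_{uv}$.

**Mechanisms.** Each node $v$ computes the following from its parents and its own independent noise.

1. A flag $F_v\in H\cup\{0\}$. This is the first nonzero flag among its parents, in a fixed order, or $0$ if there is none.
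2. For each trek $\tau$ containing $v$, a number $Z_{\tau,v}$. This is a fresh standard normal if $v$ is the top. Otherwise it is copied from the predecessor of $v$ on $\tau$.
3. A number
$$\xi_v=\sum_{u\ne v}\ \sum_{\tau\text{ a }u\text{–}v\text{ trek}}\alpha_{uv}(F_v)\,Z_{\tau,v}+\beta_v(F_v)\,N_v,$$
where $N_v$ is a fresh standard normal.

The value of an observed node is $\xi_v$. The value of a latent consists of $\xi_v$, $F_v$, and the $Z_{\tau,v}$ for which it is a carrier. Thus every node can read what it needs from its parents.

The intervention on $h$ sets $F_h=h$, draws all $Z_{\tau,h}$ afresh, and computes $\xi_h$ by the same formula. It ignores the parents of $h$, so it is hard. Under it, $F_v=h$ for descendants $v$ of $h$, and $F_v=0$ elsewhere.

For a pair with $n^\emptyset_{uv}>0$, let $d_{uv}(h)$ be the number of descendants of $h$ in $\{u,v\}$. Put

$$\alpha_{uv}(h)=\sqrt{\varepsilon/n^\emptyset_{uv}}\ \big(n^\emptyset_{uv}/n^h_{uv}\big)^{1/d_{uv}(h)}\qquad\text{if } d_{uv}(h)>0\text{ and }n^h_{uv}>0.$$

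For every other flag, including $0$, put $\alpha_{uv}=\sqrt{\varepsilon/n^\emptyset_{uv}}$. For small $\varepsilon$, we can choose $\beta_v>0$ for each flag so that $\xi_v$ has variance one.

**Observed distributions.** Fix $I$. The flags are then constant, and all other variables are centred and jointly Gaussian. The endpoints of a trek receive the same variable if it survives, and independent variables otherwise. Different treks use independent variables. Therefore

$$\mathrm{Cov}(\xi_u,\xi_v)=n^I_{uv}\,\alpha_{uv}(F_u)\,\alpha_{uv}(F_v)=\varepsilon\quad\text{if }n^I_{uv}>0,$$

and the covariance is zero otherwise. For $I=\{h\}$, the last equality holds in each of the cases $d_{uv}(h)=0,1,2$. This gives the stated $P_X^I$. The Markov property follows from independence of the noises.

**Faithfulness.** It suffices to show that two nodes $u,v$ that are $d$-connected given $C$ in $G^I$ are dependent given $C$. First condition on the trek variables stored by nodes of $C$. The vector $(\xi_p)_{p\in C\cup\{u,v\}}$ is then Gaussian with covariance $\mathrm{Id}+\varepsilon\Gamma$, where $\Gamma$ does not depend on $\varepsilon$. For $p\ne q$ we have $\Gamma_{pq}\ge0$, with strict inequality exactly when some surviving $p$–$q$ trek has no carrier in $C$.

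We claim that the positive off-diagonal entries of $\Gamma$ connect $u$ to $v$. Take a $d$-connecting path. From each of its colliders, follow a directed path until it first meets $C$. Call the resulting nodes $t_1,\dots,t_e$, and put $t_0=u$ and $t_{e+1}=v$. Consecutive nodes $t_i,t_{i+1}$ are reached from a common node by two directed paths in $G^I$ whose non-final nodes lie outside $C$. If $t_i\ne t_{i+1}$, cutting these paths at their last common node gives a trek with no carrier in $C$. This proves the claim.

Let $\delta$ be the distance from $u$ to $v$ in the graph of these entries. Then $(\Gamma^j)_{uv}=0$ for $j<\delta$. Also $(\Gamma^\delta)_{uv}>0$, since only shortest paths contribute. Hence

$$\big((\mathrm{Id}+\varepsilon\Gamma)^{-1}\big)_{uv}=(-\varepsilon)^\delta(\Gamma^\delta)_{uv}+O(\varepsilon^{\delta+1})\ne0$$

for small $\varepsilon$. So $\xi_u$ and $\xi_v$ are dependent after we also condition on $(\xi_p)_{p\in C}$, that is, given the full values of $C$. There are finitely many choices of $(I,u,v,C)$, so all sufficiently small $\varepsilon$ work for all of them. ∎

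## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

(a) For $i\ne j$, choose non-adjacent $x\in C_i$ and $y\in C_j$. The sets of members containing $x$ and containing $y$ are disjoint. There are only three members, so one of these sets is a singleton. Thus $C_i$ or $C_j$ is exposed.

A vertex in just one member has that member as its neighbourhood, and the member is then a maximal clique. The neighbourhood of a vertex in two members contains their union, so it is not a clique.

(b) Here $C_1\cup C_2$ contains every vertex, which gives the first assertion. By (a), $U$ determines $\{C_1,C_2\}$. A vertex outside $C_1\cap C_2$ belongs to $C_3$ exactly when its neighbourhood is not a clique, which gives the second.

Since $C_3\not\subseteq C_1$, a vertex that lies only in $C_1$ is non-adjacent to some vertex of $C_3$. The same holds for $C_2$. The remaining vertices form the clique $C_3\cup(C_1\cap C_2)$. ∎

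### B.2 Proof of Proposition 4.1

We use Lemmas B.1 and B.2, proved in Section B.3. Suppose first that $G$ has exactly two sources $a,b$.

**Step 1: Matching the cliques.** Put $A=R^\emptyset(a)$ and $B=R^\emptyset(b)$. The non-adjacent pairs of $U^\emptyset$ are exactly those between $A\setminus B$ and $B\setminus A$. Both sets are nonempty by (A3).

The observed descendants of each source of $G'$ form a clique, so they lie in $A$ or in $B$. By (A3), two sources cannot use the same one of these sets. As $U^\emptyset$ is not complete, $G'$ has exactly two sources. Name them $a,b$, with $R'^\emptyset(a)\subseteq A$ and $R'^\emptyset(b)\subseteq B$. The neighbourhoods of vertices in $A\setminus B$ and $B\setminus A$ show that both inclusions are equalities.

For inner $h$, put $A_h=R^h(a)$ and $B_h=R^h(b)$. By Lemma 3.2(a), both $(A_h,B_h,D_h)$ and $(A'_h,B'_h,D'_h)$ are triples for $U^h$. Use Lemma 4.2 to *match* their members: exposed members by equality, and the non-exposed members, if any, with each other. Write $\overline C$ for the unique maximal clique of $U^h$ containing a member $C$. Matched members have the same $\overline C$. We need two facts.

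- **(F1)** If matched members differ, they are not exposed, and their symmetric difference lies in $A\cap B$. Indeed, its vertices are adjacent to all vertices of $U^h\subseteq U^\emptyset$.
- **(F2)** If $D_h$ is not exposed, then $A\cap B\subseteq\overline{D_h}$. Indeed, a vertex of $A\cap B$ outside $D_h$ keeps its ancestors in $G^h$, so it lies in $A_h\cap B_h$.

If $a$ is not an ancestor of $h$, then $A=A_h$ is a clique of $U^h$. If it is, then $A\supseteq A_h\cup D_h$ is not a clique. The same applies to $b$ and to $G'$. Thus $h$ has the same source ancestors in both models.

If $a$ is an ancestor of $h$, the vertices of $B\setminus A$ lie only in $B_h$ and only in $B'_h$. Then $B_h=B'_h$ is exposed. Symmetrically, if $b$ is an ancestor of $h$, then $A_h=A'_h$ is exposed. There are therefore two possibilities:

- $h$ is *aligned*: $A_h,B_h,D_h$ are matched with $A'_h,B'_h,D'_h$, respectively.
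- $h$ is *switched*: it has only one source ancestor, say $a$, and $A_h,D_h$ are matched with $D'_h,A'_h$, respectively.

**Step 2: Removing switches.** Choose a switched $h$ with no switched proper ancestor in $G$. Say its source ancestor is $a$. We claim that $a$ is its only parent.

Otherwise $h$ has an inner parent $p$ in $G$, and $p$ is aligned. Lemma 3.2(a) in $G'^p$ gives $u\in\mathrm{ch}'_X(a)$ with $u\notin\overline{D'_p}=\overline{D_p}$. Since $D_h\subseteq D_p$, we have $u\in A'_h\setminus D_h$. By (F1), $D_h$ is not exposed and $u\in A\cap B$. So $A_h$ is exposed, and by (F2) so is $D_p$. Consequently,

$$D'_h=A_h\qquad\text{and}\qquad D'_p=D_p.$$

The source $a$ reaches $p$ in $G^h$, so $A_h$ contains $\mathrm{ch}_X(a)\cup\mathrm{ch}_X(p)$. This set is not a clique of $U^p$, by Lemma 3.2(a). Thus $D'_h$ is not a clique of $U^p$. This forces $p$ to be a descendant of $h$ in $G'$, since otherwise $h$ would still reach all of $D'_h$ in $G'^p$. But then

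$$D_h\subseteq D_p=D'_p\subseteq D'_h=A_h,$$

although $D_h\cup A_h$ is not a clique. This proves the claim.

The edge $a\to h$ is therefore isolated. Reversing it as in Lemma B.1 exchanges $A_h$ with $D_h$ and preserves all other triples. This removes one switch. Repeating the step gives a model $\widetilde G$ in which every inner latent is aligned. For the rest of the proof we call it $G$.

**Step 3: The causal orders agree.** Suppose that the inner latent $h$ is a proper ancestor of $g$ in $G$ but not in $G'$. Lemma 3.2(a) in $G'^h$ gives $y\in\mathrm{ch}'_X(g)\setminus\overline{D_h}$. Since $D_g\subseteq D_h$, we have $y\in D'_g\setminus D_g$, so $y\in A\cap B$ by (F1). By (F2), $D_h$ is exposed, and so $D'_h=D_h$.

This set contains $\mathrm{ch}_X(h)\cup\mathrm{ch}_X(g)$, which is not a clique of $U^g$ by Lemma 3.2(a). As in Step 2, $g$ must then be a descendant of $h$ in $G'$, a contradiction. The argument is symmetric in the two models.

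**Step 4: Each source reaches the same latents after each intervention.** By symmetry, suppose that $a$ reaches a latent $g$ in $G^h$ but not in $G'^h$. Non-descendants of $h$ keep their ancestors under the intervention. So by Steps 1 and 3, $g$ is a proper descendant of $h$ in both models. In particular, $D_g\subseteq A_h$.

Lemma 3.2(a) in $G'^h$ gives $y\in\mathrm{ch}'_X(g)\setminus\overline{A_h}$. Thus $y\in D'_g\setminus D_g$. By (F1), $y\in A\cap B$ and $D_g$ is not exposed. Hence $A_g$ is exposed and equals $A'_g$.

Choose $x\in D_g\setminus A_g$. Then $x\in A_h$. In $G'$, every directed path from $a$ to $x$ passes through $g$, and every directed path from $a$ to $g$ passes through $h$. Therefore $x\notin A'_h$, and $A_h$ is not exposed.

By Step 1, $b$ is then not an ancestor of $h$, so $B_h=B$. Also $D_h$ is exposed, so $y\in D'_g\subseteq D'_h=D_h$. Lemma 4.2(b) now gives $y\in B_h\cap D_h\subseteq\overline{A_h}$, a contradiction.

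**Step 5: Merging.** Steps 1, 3 and 4 verify condition (i) of Lemma B.2. Condition (ii) holds because matched members lie in a common clique. This proves the proposition for two sources.

If $G$ has one source, then $U^\emptyset$ is complete, so $G'$ has one source by (A3). Add to both models a new source whose only child is a new observed node. Every latent has an observed child: this follows from Lemma 3.2(a) if there are at least two latents, and is immediate otherwise. The enlarged models are therefore admissible and equivalent. Apply the two-source case and delete the two added nodes, which take part in no reversal. ∎

### B.3 Useful lemmas

**Lemma B.1.** *Let $a\to h$ be isolated in an admissible model. Reverse it and exchange the names $a,h$. The result is admissible and has the same $U^I$ for each $I\in\mathcal I$. The cliques $R^I(\rho)$, for $\rho$ a source of $G^I$, are unchanged, except that $R^h(a)$ and $R^h(h)$ are exchanged.*

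*Proof.* The operation keeps the edge $a\to h$ and exchanges the other outgoing edges of $a$ and $h$. For $I=\{h\}$, it only renames two nodes of $G^I$.

For any other $I$, the edge survives, and $a$ is the only source of $G^I$ that reaches $a$ or $h$. So every source keeps its descendants. Moreover, $a$ and $h$ share ancestors with exactly the same latents, so exchanging their observed children preserves (A3). ∎

**Lemma B.2.** *Let $G,G'$ be admissible, with the same vertices, the same sources, and the same $U^I$ for each $I\in\mathcal I$. Suppose that for every $I$ and every source $\rho$ of $G^I$:*

*(i) $\rho$ has the same latent descendants in $G^I$ and $G'^I$;*

*(ii) $R^I(\rho)\cup R'^I(\rho)$ is a clique of $U^I$.*

*Then $G\cup G'$ is admissible and has the same graphs $U^I$.*

*Proof.* Taking $I=\{\rho\}$ in (i) shows that the ancestor relations on $H$ agree, so the union is acyclic. The common set of latent descendants in (i) is closed under the latent edges of both $G^I$ and $G'^I$. It is therefore also the set of latent descendants of $\rho$ in their union. The observed descendants there are $R^I(\rho)\cup R'^I(\rho)$, so $U^I$ is unchanged by (ii). The same pairs of latents lack a common ancestor as in $G^I$, and their witnesses for (A3) still apply. ∎

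## C Proofs for Section 5

**Proof of Lemma 5.1.**

*Dependency graphs.* A pair involving a node of $W$ is adjacent exactly when it lies in some $K$. Within $Y$, every pair other than a pair $x_i,y_i$ has a common parent:

- The nodes $c,y_1,\dots,y_m$ share $r$.
- The nodes $c,x_i$ share $h_i$.
- All the $x_i$ share some $s_K$.
- For $j\ne i$, the nodes $x_i,y_j$ share some $s_K$ if $j\prec i$, and share $h_i$ otherwise.

These pairs are adjacent under every $I$.

If $h_i\notin I$, the trek $x_i\leftarrow h_i\leftarrow r\to y_i$ survives. If $h_i\in I$, the proper ancestors of $x_i$ are $h_i$ and the $s_K$ with $x_i\in K$. None of these $s_K$ reaches $y_i$, by (K1). Nor does $h_i$, because no $h_j$ with $i\preceq j$ is a parent of $y_i$. This proves the formula for $U^I$.

*Admissibility.* Every observed node has a parent. Condition (K2) gives witnesses for each pair $s_K,s_{K'}$. A node of $K\cap W$, together with $c$, is a witness for $s_K$ paired with $r$ or any $h_i$.

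For $I\in\mathcal I$, any other pair without a common ancestor has $I=\{h_i\}$ and consists of $h_i$ and either $r$ or some $h_j$ with $i\not\preceq j$. The nodes $x_i,y_i$ witness all these pairs.

*Maximality.* The latent graph is transitively closed, so by Lemma 3.2(c) it cannot gain an edge. Each possible new edge into $X$ changes some $U^I$, which Lemma 3.2(c) also forbids:

- A new edge $s_K\to v$ joins $v$ to the element of $W$ that lies only in $K$.
- An edge from $r$ or $h_j$ to $w\in W$ joins $w$ to $c$.
- An edge to $x_i$ from $r$, or from $h_j$ with $j\ne i$, joins $x_i$ to $y_i$ in $U^{h_i}$.
- An edge $h_j\to y_i$ with $i\preceq j$ does the same. ∎

## D Proofs for Section 6

By Lemma 3.2(c), it suffices in both constructions to produce admissible models. Their maximal extensions have the same sources, causal orders and dependency graphs.

### D.1 Proof of Proposition 6.1

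Let $\ell=\lceil\log_2m\rceil$, $P=\{p_1,\dots,p_\ell\}$ and $Q=\{q_1,\dots,q_\ell\}$. Put $W=P\cup Q\cup\{w_1,w_2,w_3,w_4\}$. Write $\mathbf x=\{x_1,\dots,x_m\}$ and $\mathbf y=\{y_1,\dots,y_m\}$.

Given $\prec$, number the elements of $[m]$ from $0$ to $m-1$ along a linear extension. Let $T_i\subseteq[\ell]$ be the positions of the ones in the binary expansion of the number of $i$. Then $j\prec i$ implies $T_i\not\subseteq T_j$.

Let $\mathcal K$ consist of the four fixed sets

$$\{w_1\}\cup P\cup\mathbf x,\qquad\{w_2\}\cup Q\cup\mathbf x,\qquad\{w_3\}\cup P\cup\mathbf y,\qquad\{w_4\}\cup Q\cup\mathbf y,$$

and, for $d\in[\ell]$, the sets

$$K_d=\{p_d,q_d\}\cup\{x_i:d\in T_i\}\cup\{y_i:d\notin T_i\}.$$

Condition (K1) holds: for $j\prec i$, use $K_d$ with $d\in T_i\setminus T_j$. For (K2), use the following pairs.

- For two fixed sets, use their nodes $w_a,w_b$.
- For $K_d$ and $K_e$, use $p_d,q_e$.
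- For a fixed set and $K_d$, use its node $w_a$ and whichever of $p_d,q_d$ it omits.

Every pair in $K_d$ other than $p_d,q_d$ already lies in $Y$ or in a fixed set. By Lemma 5.1, the graphs $U^I$ therefore do not depend on $\prec$. The number of sources is $\ell+5$. ∎

### D.2 Proof of Proposition 6.2

By Lemma 3.2(a), choose $u_i\in\mathrm{ch}_X(g_i)$ and $u_i^*\in\mathrm{ch}_X(g_i^*)$ that are non-adjacent in $U^{g_i}$.

For $i<j$, the graph $U^{g_i}$ joins $u_i$ to $u_j^*$, through their ancestor $g_i$. It also joins $u_i^*$ to $u_j$, through their ancestor $g_i^*$. The paths from $g_i^*$ survive because $g_i$ is not its descendant.

Since $D'_{g_i}$ is a clique of $U^{g_i}$, we can choose $v_i\in\{u_i,u_i^*\}\setminus D'_{g_i}$. Colour $i$ by which of the two nodes was chosen, and by the set of source ancestors of $v_i$ in $G'$. There are at most $2(2^k-1)$ colours.

Suppose that $i<j$ have the same colour. As $D'_{g_i}\subseteq D'_{g_j}$, neither $v_i$ nor $v_j$ is a descendant of $g_i$ in $G'$. They therefore have the same source ancestors in $G'^{g_i}$, and hence the same neighbourhood in $U^{g_i}$. But the other node of $\{u_i,u_i^*\}$ is adjacent to $v_j$ and not to $v_i$. So all $t$ colours are distinct. ∎

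### D.3 Proof of Proposition 6.3

Put $\ell=k-2$. Choose distinct nonempty downward closed families $\Delta_1,\dots,\Delta_m$ of subsets of $[\ell]$, in order of nonincreasing size. Then $\Delta_i\not\subseteq\Delta_j$ for $i<j$.

Let $G_0$ have sources $r,s_0,\dots,s_\ell$, latent edges $r\to h_i$ for $i\in[m]$, and the following observed nodes.

| Node | Parents |
|---|---|
| $w_d$, for $0\le d\le\ell$ | $s_d$ |
| $x_{i,T}$, for $T\in\Delta_i$ | $h_i$, $s_0$, and $s_d$ for $d\in[\ell]\setminus T$ |
| $y_T$, for $T\subseteq[\ell]$ | $r$, and $s_d$ for $d\in T$ |
| $z_j$, for $1\le j\le m+1$ | $r$, and $h_i$ for $i<j$ |

Form $G$ by adding $h_i\to h_j$ for all $i<j$. Form $G'$ by adding instead $h_i\to y_T$ for all $T\notin\Delta_i$. The inner latents are a chain in $G$ and an antichain in $G'$.

*Equivalence.* Neither addition changes the observed descendants of $r$ or of any $s_d$ under any $I\in\mathcal I$. In particular, $r$ reaches all nodes $x,y,z$, except the $x_{i,T}$ when $I=\{h_i\}$.

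It remains to consider the clique $D_{h_i}$ of $U^{h_i}$. In $G_0$ it consists of the $x_{i,T}$ and the $z_j$ with $j>i$. In $G$ it gains the $x_{j,T'}$ with $j>i$. In $G'$ it gains the $y_{T'}$ with $T'\notin\Delta_i$.

The added nodes are already adjacent to each other and to the $z_j$ through $r$. They are also adjacent to every $x_{i,T}$. For $x_{j,T'}$, use $s_0$. For $y_{T'}$, downward closure gives some $d\in T'\setminus T$, and we use $s_d$. Thus $G$ and $G'$ have the same graphs $U^I$ as $G_0$.

*Admissibility.* For the pair $s_d,s_e$, use $w_d,w_e$. For $s_d$ paired with $r$ or any $h_i$, use $w_d,z_{m+1}$. Every other pair without a common ancestor contains $h_i$ and occurs under $I=\{h_i\}$.

If its other member is $r$, or $h_j$ with $j<i$, use $x_{i,\emptyset},z_i$. If it is $h_j$ with $j>i$, which happens only in $G'$, choose $T\in\Delta_i\setminus\Delta_j$ and use $x_{i,T},y_T$. In each case the two nodes have no common ancestor in $G_0^{h_i}$, so they are non-adjacent in $U^{h_i}$. ∎

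### D.4 Proof of Proposition 6.4

Let $S$ be the set of sources of $G$. For $u\in X$, let $\sigma^I(u)\subseteq S$ consist of those that reach $u$ in $G^I$. For $Z\subseteq X$, define the upward closed family

$$\mathcal B^h(Z)=\{T\subseteq S:\ T\cap\sigma^h(u)\ne\emptyset\text{ for every }u\in Z\}.$$

If $v\notin D_h$, its source ancestors in $G^h$ are exactly $\sigma^\emptyset(v)$. For such $v$,

$$v\text{ is adjacent in }U^h\text{ to all of }Z\quad\Longleftrightarrow\quad\sigma^\emptyset(v)\in\mathcal B^h(Z).\tag{1}$$

For each latent $h$ in the given set, choose a source ancestor $s_h$ of $h$ in $G'$. Colour $h$ by

$$\big(s_h,\ \mathcal B^h(D'_h),\ \mathcal B^h(R'^h(s_h))\big).$$

There are at most $kM(k)^2$ colours. Suppose that distinct $h,g$ have the same colour, with $h$ preceding $g$ in $G$, and write $s=s_h=s_g$.

They are incomparable in $G'$, so Lemma 3.2(a) gives $x\in\mathrm{ch}'_X(h)$ and $y\in\mathrm{ch}'_X(g)$ that are non-adjacent in $U^h$. One of them lies outside the clique $D_h$, and hence also outside $D_g\subseteq D_h$. Equation (1) applies to that node for both $g$ and $h$.

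*Case 1: $y\notin D_h$.* The node $y$ belongs to the clique $D'_g$ of $U^g$. Thus

$$\sigma^\emptyset(y)\in\mathcal B^g(D'_g)=\mathcal B^h(D'_h).$$

So $y$ is adjacent in $U^h$ to $x\in D'_h$, a contradiction.

*Case 2: $x\notin D_h$.* As $h,g$ are incomparable in $G'$, the source $s$ reaches $h$ in $G'^g$ and reaches $g$ in $G'^h$. Hence $x\in R'^g(s)$ and $y\in R'^h(s)$. Since $R'^g(s)$ is a clique of $U^g$,

$$\sigma^\emptyset(x)\in\mathcal B^g(R'^g(s))=\mathcal B^h(R'^h(s)).$$

So $x$ is adjacent to $y$ in $U^h$, again a contradiction.

All colours are therefore distinct. ∎
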